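# Fisher Information and the Gaussian Factor of Weakly Differentiable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber's definition of Fisher information as a supremum over test functions needs no densities and allows the value $+\infty$. We study it in identifiable, finite-dimensional i.i.d. models in which the expectations of the test functions are continuously differentiable. On an open dense set of parameters the information has an inverse $\Sigma_\theta$, a possibly singular covariance matrix, and one estimator is asymptotically $N(0,\Sigma_\theta)$ throughout this set.

We prove that three properties of a point of this set are equivalent. The first is continuity of $\Sigma$. The second is that the nearby local experiments are asymptotically equivalent, in Le Cam distance, to the product of a Gaussian shift and an experiment whose parameters lie within $o(n^{-1/2})$ of each other. The third is that the Hájek–Le Cam minimax bound holds locally uniformly with covariance $\Sigma_\theta$. Nothing is assumed about the form of the singularities, and the second factor need not converge.

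These properties hold on a dense $G_\delta$ in every such model, and at every parameter of a smooth Lie group model, whatever its central distribution. In general they can fail on a set of positive Lebesgue measure. For Lie group models we also characterize, in terms of the structure constants, the exact power rates that can occur.

## 1. Introduction

### 1.1. Motivation

When a density has jumps, poles or moving endpoints, some directions in the parameter space carry finite Fisher information and others do not. In the cases that have been worked out, the former behave as in a regular model, the latter can be estimated at a faster rate, and the two parts are asymptotically independent. Results of this kind are due to Smith (1985), Ghosal and Samanta (1995), Hirano and Porter (2003) and Chernozhukov and Hong (2004); the one-parameter theory is in Ibragimov and Has'minskii (1981). These works prescribe the form of the singularity and then analyze the likelihood.

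The supremum by which Huber (1981, Definition 4.1) defines Fisher information makes sense without a likelihood. Ruckdeschel (2010) carried it over to models generated by transformations of a central distribution. For location-scale models he showed that its finiteness is equivalent to $L_2$-differentiability and to local asymptotic normality (LAN); see also Ruckdeschel and Rieder (2010). This leaves two questions. What does the supremum mean if it is finite in some directions only? And what does it mean outside affine models?

We answer both for identifiable models in which test functions have continuously differentiable expectations. The object to consider is the inverse information $\Sigma_\theta$, which stays finite when the information does not. Its continuity at a point is necessary and sufficient for a Gaussian shift with covariance $\Sigma_\theta$ to split off locally uniformly as an independent factor. Since $\Sigma$ is always semicontinuous, this happens at a generic parameter. In Lie group models $\Sigma$ is invariant, so it happens everywhere. The separation of regular and irregular parameters therefore does not depend on the type of singularity, on domination, or on the existence of a limit experiment.

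The proof has two steps. Approximate flow lines of the fields $\theta\mapsto\Sigma_\theta b$ supply regular paths through every nearby parameter. A randomization that changes only $O(\sqrt n)$ observations then exchanges the position along these paths with the mean of an independent Gaussian vector, and leaves the remaining parameter untouched.

### 1.2. Organization of the Paper

Section 2 contains the assumptions and the construction of $\Sigma_\theta$, and Section 3 lists examples. The main result is Theorem 4.3. We apply it to the examples in Section 5 and to the case of finite information in Section 6. Section 7 describes the possible rates in group models. Appendix A provides two tools, and the remaining proofs are in Appendix B.

## 2. Setup

### 2.1. Notation

We write $P\varphi=\int\varphi\,dP$, $\mathbb I_p$ for the unit matrix, and $A\preceq B$ if $B-A$ is positive semidefinite. The Hellinger distance is $d(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|$, where the $L_2$-norm refers to any dominating measure. Its square is jointly convex, and the total variation norm satisfies
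$$\|P^n-Q^n\|_1\le 2\sqrt n\,d(P,Q).\tag{2.1}$$
Le Cam's distance between experiments with the same index set is denoted by $\Delta$. It is at most $\varepsilon$ if Markov kernels carry each experiment into the other with $\|\cdot\|_1$-error at most $\varepsilon$, uniformly in the index. If $\Delta\to0$, minimax risks for uniformly bounded losses differ by $o(1)$ (Le Cam, 1986, Ch. 2).

A *loss* is a bounded, uniformly continuous, even function $\ell:\mathbb R^p\to[0,\infty)$ with convex sublevel sets.

### 2.2. Model and Assumptions

Let $\Theta\subset\mathbb R^p$ be open, and let $P_\theta$, $\theta\in\Theta$, be probability measures on $(\mathcal X,\mathcal A)$. We observe $n$ independent draws from $P_\theta$ and abbreviate $d(\theta,\theta')=d(P_\theta,P_{\theta'})$.

Fix an algebra $\mathcal D$ of bounded measurable *test functions* that contains the constants and generates $\mathcal A$. By the monotone class theorem, $\mathcal D$ determines probability measures and is dense in $L_2(\mu)$ for every finite $\mu$. Our standing assumptions are:

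**(I)** The map $\theta\mapsto P_\theta$ is injective.

**(W)** For every $\varphi\in\mathcal D$, the function $m_\varphi(\theta)=P_\theta\varphi$ is continuously differentiable.

A model satisfying (W) is called *weakly differentiable*. For a vector $\varphi$ of test functions, $J_\varphi$ denotes the Jacobian of $m_\varphi$.

### 2.3. Fisher Information and its Inverse

**Definition 2.1.** The Fisher information at $\theta$ in direction $a\in\mathbb R^p$ is
$$\mathcal I_\theta(a)=\sup_{\varphi\in\mathcal D}\frac{(a^{\top}\nabla m_\varphi(\theta))^2}{P_\theta\varphi^2}=\sup_{\varphi\in\mathcal D}\big\{2a^{\top}\nabla m_\varphi(\theta)-P_\theta\varphi^2\big\}\in[0,\infty],\tag{2.2}$$
with $0/0=0$. Let $\Theta_0$ be the set of $\theta$ at which $\mathcal I_\theta(a)>0$ for all $a\ne0$. Equivalently, the gradients $\nabla m_\varphi(\theta)$ span $\mathbb R^p$.

Up to the choice of test functions, this is Huber's definition for location, and that of Ruckdeschel (2010) for affine transformations.

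**Proposition 2.2.** *Assume (I) and (W).*

*(a) $\Theta_0$ is open and dense in $\Theta$.*

*(b) For $\theta\in\Theta_0$ there is a centered $\psi_\theta\in L_2^p(P_\theta)$ which is an $L_2$-limit of vectors $\varphi\in\mathcal D^p$ with $J_\varphi(\theta)=\mathbb I_p$, and whose covariance $\Sigma_\theta$ satisfies*
$$P_\theta(\psi_\theta\varphi)=\Sigma_\theta\nabla m_\varphi(\theta)\quad(\varphi\in\mathcal D),\qquad b^{\top}\Sigma_\theta b=\inf\{\operatorname{Var}_\theta\varphi:\nabla m_\varphi(\theta)=b\}.\tag{2.3}$$
*The information is finite exactly on the range $V_\theta$ of $\Sigma_\theta$, and $\mathcal I_\theta(\Sigma_\theta b)=b^{\top}\Sigma_\theta b$.*

*(c) $\Sigma$ is locally bounded on $\Theta_0$, and every limit point of $\Sigma_{\theta'}$ as $\theta'\to\theta\in\Theta_0$ is $\preceq\Sigma_\theta$. The continuity points of $\Sigma$ form a dense $G_\delta$ in $\Theta$.*

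## 3. Examples

**Example 3.1 (transformation models).** Let $\mathcal X$ be a smooth manifold and $F$ any Borel probability on it. Put $P_\theta=\tau_\theta(F)$, where the $\tau_\theta$ are diffeomorphisms and $(\theta,x)\mapsto\tau_\theta(x)$ is $C^1$. Here and in the following examples, $\mathcal D=\mathbb R+C_c^\infty(\mathcal X)$. For $\varphi\in C_c^\infty$ and $\theta$ in a compact set, the functions $\varphi\circ\tau_\theta$ have a common compact support. Hence (W) holds.

**Example 3.2 (Lie group models).** Let a Lie group $G$ act smoothly on $\mathcal X$, let $F$ be arbitrary, and let $K$ be the closed subgroup fixing $F$. The model $\{gF\}$ is parametrized by the manifold $G/K$, and (I) and (W) hold in every chart.

**Example 3.3 (threshold regression).** We observe $(X,Y)$ with
$$Y=\alpha_1\mathbf 1\{X\le\beta\}+\alpha_2\mathbf 1\{X>\beta\}+e,\qquad\alpha_1\ne\alpha_2 .$$
The laws of $X$ and $e$ are known. The regressor has a positive continuous density $f$. The error is independent of $X$, and its location family is $L_2$-differentiable with information $i_e$.

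**Example 3.4 (a curved parametrization).** Let $P_{(\alpha,\beta)}=N(\alpha,1)\otimes\delta_{\beta-\alpha^2}$ on $\mathbb R^2$. This is a location model in nonlinear coordinates.

**Example 3.5 (a Cantor set).** Let $C\subset\mathbb R$ be compact, nowhere dense and of positive measure. Let $s$ be a strictly increasing $C^\infty$ function whose derivative vanishes exactly on $C$. Then $P_\theta=N(\theta,1)\otimes\delta_{s(\theta)}$ is a transformation model.

## 4. Main Theorem

For one-dimensional location, Port and Stone (1974) and Stone (1974) identify the reciprocal information as the optimal asymptotic variance, including the case of infinite information. In regular models it is known that the method of moments with a growing family of test functions reaches the Cramér–Rao bound; see Carrasco and Florens (2014). The latter idea also works under our assumptions.

**Proposition 4.1.** *Assume (I) and (W). There are estimators $T_n$ such that*
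$$\mathcal L_{\theta_n}\big(\sqrt n\,(T_n-\theta_n)\big)\Rightarrow N(0,\Sigma_\theta)\tag{4.1}$$
*for every $\theta\in\Theta_0$ and every $\theta_n=\theta+O(n^{-1/2})$. If $\Sigma$ is continuous at $\theta$, then (4.1) holds for every $\theta_n\to\theta$.*

It remains to decide whether this is optimal, and how it interacts with the directions of infinite information.

**Definition 4.2.** Let $\theta_0\in\Theta_0$ and $V=V_{\theta_0}$. The model *splits at $\theta_0$* if there are maps $s_n:V\times\Theta\to\Theta$ such that the following hold for every sequence $\theta_n\to\theta_0$.

**(S1)** For bounded $h_n\in V$, we have $s_n(h_n,\theta_n)=\theta_n+h_n/\sqrt n+o(n^{-1/2})$.

**(S2)** Let $R<\infty$ and $\eta_n\downarrow0$, and put
$$Z_n=\{\zeta\in\Theta:\ n^{1/2}|\zeta-\theta_n|\le\eta_n,\ \ n^{1/4}d(\zeta,\theta_n)\le\eta_n\}.$$
Then, with index set $\{(h,\zeta)\in V\times Z_n:|h|\le R\}$,
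$$\Delta\Big(\big(P^n_{s_n(h,\zeta)}\big),\ \big(N(h,\Sigma_{\theta_0})\otimes P^n_\zeta\big)\Big)\to0 .\tag{4.2}$$

**(S3)** Whenever $\theta_n'\to\theta_0$ and $d(\theta_n',\theta_n)=O(n^{-1/2})$, there are bounded $h_n\in V$ and $\zeta_n=\theta_n+o(n^{-1/2})$ with
$$d(\zeta_n,\theta_n)=O(n^{-1/2}),\qquad d\big(\theta_n',s_n(h_n,\zeta_n)\big)=o(n^{-1/2}).$$

By (S3) and (2.1), the product in (4.2) accounts for all local alternatives at Hellinger distance $O(n^{-1/2})$.

**Theorem 4.3.** *Assume (I) and (W), and let $\theta_0\in\Theta_0$. The following are equivalent.*

*(i) $\Sigma$ is continuous at $\theta_0$.*

*(ii) The model splits at $\theta_0$.*

*(iii) For every $\theta_n\to\theta_0$, every loss $\ell$ and every sequence of estimators $S_n$,*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\ \sup_{|\theta-\theta_n|\le R/\sqrt n}E_\theta\,\ell\big(\sqrt n(S_n-\theta)\big)\ \ge\ \int\ell\,dN(0,\Sigma_{\theta_0}).\tag{4.3}$$

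*In this case the estimators of Proposition 4.1 give equality in (4.3). The points at which (i)–(iii) hold form a dense $G_\delta$ in $\Theta$.*

**Remark 4.4.** (a) In (4.2), $h$ and $\zeta$ vary independently. For bounded losses, local inference on either one is therefore asymptotically no harder than if the other were known.

(b) The second factor is a submodel of the original one. It need not be dominated, converge, or obey an entropy bound. The theorem does not identify it further.

(c) Suppose the information is finite in all directions. For densities that are absolutely continuous in $\theta$, the passage from continuous information to LAN goes back to Hájek (1972). Ay et al. (2018) treat models that are differentiable in total variation. Our proof shares their use of convergence of norms to turn weak into strong convergence.

## 5. Fisher Information in the Examples

**Corollary 5.1.** *Let a Lie group $G$ act smoothly on a manifold, and let $F$ be any probability measure on that manifold.*

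*(a) In every chart of $G/K$ we have $\Theta_0=\Theta$, and statements (i)–(iii) of Theorem 4.3 hold at every parameter.*

*(b) Let $P_\theta=g(\theta)F$ with $g:\Theta\to G$ real-analytic, and assume (I). Then (i)–(iii) hold outside a relatively closed set of Lebesgue measure zero.*

Part (b) covers all seven examples of Ruckdeschel (2010), including the correlation model, for every central distribution that makes them identifiable.

Without a group, it is often enough to compute the ordinary information of the regular parameters.

**Corollary 5.2.** *Assume (I) and (W), and write $\theta=(\alpha,\beta)$. Suppose that $\mathcal I_\theta(a,0)=a^{\top}M_\theta a$ near $\theta_0$, with $M$ continuous and positive definite at $\theta_0$. Suppose also that $\mathcal I_{\theta_0}(a,b)=\infty$ whenever $b\ne0$. Then the model splits at $\theta_0$, with $\Sigma_{\theta_0}=\operatorname{diag}(M_{\theta_0}^{-1},0)$.*

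**Example 5.3 (threshold regression).** In Example 3.3, $M_\theta=i_e\operatorname{diag}(P(X\le\beta),P(X>\beta))$, and
$$\partial_\beta m_\varphi=f(\beta)\,E[\varphi(\beta,\alpha_1+e)-\varphi(\beta,\alpha_2+e)].$$
Shrinking the support of $\varphi$ towards the line $x=\beta$ keeps this derivative fixed, while $P_\theta\varphi^2$ and $\partial_\alpha m_\varphi$ tend to zero. Thus Corollary 5.2 applies everywhere.

**Example 5.4 (a curved parametrization).** Example 3.4 splits everywhere by Corollary 5.1(a), and $V_\theta$ is spanned by $(1,2\alpha)$. Yet $P_{\theta+t(1,2\alpha)}\perp P_\theta$ for all $t\ne0$. So $s_n(h,\theta)$ cannot in general be replaced by $\theta+h/\sqrt n$.

**Example 5.5 (a Cantor set).** In Example 3.5, $m_\varphi'(\theta)=P_\theta\partial_1\varphi+s'(\theta)P_\theta\partial_2\varphi$. The information is $1$ on $C$. Off $C$ it is infinite, as test functions vanishing on the line $x_2=s(\theta)$ show. Hence $\Sigma=\mathbf 1_C$.

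A single observation determines $\theta$, so (4.3) fails at every point of $C$, even for constant $\theta_n$. The dense $G_\delta$ in Theorem 4.3 therefore need not have full measure.

## 6. Consequences for Finite Information

**Proposition 6.1.** *Assume (I) and (W). If $\Sigma$ is continuous and invertible at $\theta_0\in\Theta_0$, then the model is $L_2$-differentiable at $\theta_0$ with derivative $\Sigma_{\theta_0}^{-1}\psi_{\theta_0}$, and the second factor in (4.2) is asymptotically trivial.*

*In particular, a smooth Lie group model is $L_2$-differentiable if and only if (2.2) is finite in all directions at one parameter.*

The last assertion extends the corresponding equivalence of Ruckdeschel (2010, Proposition 6.2) from affine groups to all Lie groups. For Euclidean motions, compare Steele (1986).

## 7. Rates in Group Models

In a group model, the directions of finite information also restrict the rates in the other directions. Let $E_1,\dots,E_p$ be a basis of the Lie algebra of $G$, which we identify with $\mathbb R^p$, and write $[E_i,E_j]=\sum_kc_{ij}^kE_k$. We say that $F$ *has exponents* $w\in(0,\infty)^p$ if
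$$d(\exp(z)F,F)\asymp\sum_i|z_i|^{1/w_i}\qquad\text{for }z\text{ near }0.\tag{7.1}$$
The local alternatives at sample size $n$ are then those with $z_i=O(n^{-w_i/2})$.

**Theorem 7.1.** *Let $G$, the basis and $w$ be given. The following are equivalent.*

*(i) There are a smooth action of $G$ on a manifold and a probability $F$ with exponents $w$.*

*(ii) All $w_i\ge1$. Whenever $c_{ij}^k\ne0$, we have $w_k\le w_i+w_j$, with strict inequality if $\min(w_i,w_j)=1$.*

For example, consider the rigid motions of the plane with the usual basis, and suppose that the rotation and one translation have rate $n^{-1/2}$. The other translation can then have the exact rate $n^{-r}$, in the sense of (7.1), precisely for $1/2\le r<1$.

**Remark 7.2.** The non-strict inequalities are of the kind proved by Hörmander (1967, Section 4). For the Heisenberg group, strictness reflects the known failure of bi-Lipschitz embeddability into Hilbert space; see Austin et al. (2013). The construction for (ii) $\Rightarrow$ (i) follows the multiscale idea of Assouad (1983).

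## Appendix A. Two Tools

### A.1. From Test Functions to Hellinger Distance

The following argument uses the dual description of the Hellinger distance familiar from Liero et al. (2018).

**Lemma A.1.** *Let $Q_t$, $0\le t\le1$, be probability measures, and let $c\ge0$. Suppose that, for every $\varphi\in\mathcal D$, the map $t\mapsto Q_t\varphi$ is continuous and*
$$2(Q_t-Q_s)\varphi\le\int_s^t(Q_u\varphi^2+c^2)\,du\qquad(s<t).\tag{A.1}$$
*Then $d(Q_0,Q_1)\le c/2$.*

*Proof.* By the monotone class theorem, $u\mapsto Q_u$ is a Markov kernel. Both sides of (A.1) are continuous in $\varphi$ for the norm of $L_2(Q_s+Q_t+\int_s^tQ_u\,du)$. So (A.1) holds for all bounded measurable $\varphi$. In particular, $t\mapsto Q_t$ is Lipschitz in total variation.

Let $f$ be bounded and measurable with $\inf f>-1$, and put $f_t=f/(1+tf)$. Then $\partial_tf_t=-f_t^2$ in supremum norm, and $t\mapsto Q_tf_t$ is Lipschitz. By (A.1) with $\varphi=2f_t$, its derivative is almost everywhere at most
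$$\big(Q_tf_t^2+c^2/4\big)-Q_tf_t^2=c^2/4 .$$
With densities $q_0,q_1$ this gives
$$\int\Big(q_1\frac f{1+f}-q_0f\Big)\le c^2/4.$$
Take for $1+f$ the function $\sqrt{q_1/q_0}$ truncated to $[1/N,N]$. The integrand is then nonnegative and tends to $(\sqrt{q_1}-\sqrt{q_0})^2$ as $N\to\infty$. Fatou's lemma finishes the proof. $\square$

### A.2. An Exchange Kernel

**Lemma A.2.** *Let $F_n$ be probability measures, and let $\varphi_n:\mathcal X\to\mathbb R^q$ be measurable with $|\varphi_n|\le M$ and $F_n\varphi_n=0$. Let $\mathcal Z_n$ be sets of probability measures such that, uniformly in $P\in\mathcal Z_n$,*
$$\sqrt n\,P\varphi_n\to0,\qquad P\varphi_n\varphi_n^{\top}\to\mathbb I_q,\qquad n^{1/4}d(P,F_n)\to0.\tag{A.2}$$
*Let $P_{[h]}$ be the probability whose $P$-density is proportional to $1+h^{\top}\varphi_n/\sqrt n$. There are Markov kernels $K_n$ on $\mathbb R^q\times\mathcal X^n$, depending only on $F_n$, $\varphi_n$ and $M$, such that for every $R$*
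$$\sup_{P\in\mathcal Z_n,\ |h|,|k|\le R}\Big\|K_n\big(N(k,\mathbb I_q)\otimes P_{[h]}^n\big)-N(h,\mathbb I_q)\otimes P_{[k]}^n\Big\|_1\to0 .$$

*Proof.* We argue along arbitrary sequences $P\in\mathcal Z_n$ and bounded $h,k$, and suppress their dependence on $n$. Let $\gamma$ be the standard normal density on $\mathbb R^q$, and put $Y(x)=n^{-1/2}\sum_i\varphi_n(x_i)$. For finite measures, $\approx$ means that the difference tends to zero in total variation.

**Likelihood ratios.** By (A.2), the normalizing constant of $P_{[h]}$ is $1+o(1/n)$. Taylor expansion gives
$$\log\frac{dP_{[h]}^n}{dP^n}=h^{\top}Y-\tfrac12|h|^2+o_{P^n}(1).$$
By Hoeffding's inequality and $1+x\le e^x$, both $\exp(h^{\top}Y)$ and the likelihood ratio are bounded in $L_2(P^n)$. Hence, for bounded $h$,
$$P_{[h]}^n\approx\frac{\gamma(Y-h)}{\gamma(Y)}\,P^n.\tag{A.3}$$

**Moving a sample.** Given $u\in\mathbb R^q$ and $x\in\mathcal X^n$, replace each $x_i$, independently and with probability
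$$\frac{M|u|-u^{\top}\varphi_n(x_i)}{\sqrt n},$$
by a fresh draw from $F_n$. Call the result $x^u$. If $2M|u|>\sqrt n$, put $x^u=x$. We claim that, for fixed $u$ and $X\sim P_{[h]}^n$,
$$\mathcal L(X^u)\approx P_{[h+u]}^n,\qquad Y(X^u)-Y(X)\to u\ \text{ in probability}.\tag{A.4}$$

The coordinates of $X^u$ are i.i.d. with law $Q=(1-\pi)\tilde P+\pi F_n$. Here $\pi=O(n^{-1/2})$, and $\tilde P$ is the law of a retained observation. Its $P$-density is proportional to
$$\Big(1+\frac{h^{\top}\varphi_n}{\sqrt n}\Big)\Big(1+\frac{u^{\top}\varphi_n-M|u|}{\sqrt n}\Big),$$
and so equals $1+(h+u)^{\top}\varphi_n/\sqrt n+O(1/n)$ uniformly. It follows that $d(\tilde P,P_{[h+u]})=O(1/n)$ and $d(\tilde P,F_n)=o(n^{-1/4})$. By convexity,
$$d^2(Q,\tilde P)\le\pi\,d^2(F_n,\tilde P)=o(1/n).$$
With (2.1), this proves the first claim.

The difference $Y(X^u)-Y(X)$ is a sum of independent terms with total variance $O(\pi)$. Since $F_n\varphi_n=0$, its mean is
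$$P_{[h]}(\varphi_n\varphi_n^{\top})\,u-M|u|\,P_{[h]}\varphi_n\to u.$$
This proves the second claim.

**The kernel.** Given $(W,X)$, put
$$U=W-Y(X),\qquad X'=X^U,\qquad W'=Y(X')-U,$$
and let $K_n$ return $(W',X')$.

If $(W,X)\sim N(k,\mathbb I_q)\otimes P_{[h]}^n$, then $(U,X')$ has law $du\,\nu_u(dx')$, where
$$\nu_u(B)=E\big[\gamma(u+Y(X)-k)\,\mathbf 1_B(X^u)\big].$$
Since $\gamma$ is bounded and Lipschitz, (A.4) and two applications of (A.3) give, for each fixed $u$,
$$\nu_u\approx\gamma(Y-k)\,P_{[h+u]}^n\approx\frac{\gamma(Y-k)\,\gamma(Y-h-u)}{\gamma(Y)}\,P^n\approx\gamma(Y-u-h)\,P_{[k]}^n=:\nu_u'.$$
Both $du\,\nu_u$ and $du\,\nu_u'$ are probability measures. Their $u$-marginals are tight, because $Y$ has bounded mean and variance under $P_{[h]}^n$ and $P_{[k]}^n$. Dominated convergence on compact sets therefore yields $\int\|\nu_u-\nu_u'\|_1\,du\to0$.

Under $du\,\nu_u'(dx')$, the pair $(Y(x')-u,\,x')$ has exactly the law $N(h,\mathbb I_q)\otimes P_{[k]}^n$. $\square$

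## Appendix B. Proofs

### B.1. Preparations

**Proof of Proposition 2.2.** (a) The dimension $r(\theta)$ of the span of the gradients is lower semicontinuous, so $\Theta_0$ is open. In a given open set, choose a point where $r$ is maximal. Then $r$ is constant nearby, and the span is generated there by the gradients of some $m_{\varphi_1},\dots,m_{\varphi_r}$. If $r<p$, a common level set of these functions contains a nonconstant $C^1$ curve. Every $m_\varphi$ is constant along this curve, which contradicts (I).

(b) Let $\mathcal D_0=\{\varphi\in\mathcal D:\nabla m_\varphi(\theta)=0\}$, which contains the constants. Choose $\varphi^0\in\mathcal D^p$ with $J_{\varphi^0}(\theta)=\mathbb I_p$. Let $\psi_\theta$ be $\varphi^0$ minus its coordinatewise projection onto the closure of $\mathcal D_0$ in $L_2(P_\theta)$.

The test functions with gradient $b$ form the affine space $b^{\top}\varphi^0+\mathcal D_0$. Its closure is $b^{\top}\psi_\theta+\overline{\mathcal D_0}$, and $\psi_\theta\perp\overline{\mathcal D_0}$. This proves (2.3). By (2.2),
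$$\mathcal I_\theta(a)=\sup_b\{2a^{\top}b-b^{\top}\Sigma_\theta b\},\tag{B.1}$$
which gives the remaining assertions.

(c) Let $J_\varphi(\theta)=\mathbb I_p$. For $\theta'$ near $\theta$, (2.3) gives
$$\Sigma_{\theta'}\preceq J_\varphi(\theta')^{-1}\operatorname{Cov}_{\theta'}(\varphi)\,J_\varphi(\theta')^{-\top}.$$
Since $\mathcal D$ is an algebra, the right side tends to $\operatorname{Cov}_\theta\varphi$. Letting $\varphi\to\psi_\theta$ proves the first two assertions. Each function $b^{\top}\Sigma_\theta b$ is thus upper semicontinuous, and hence continuous on a dense $G_\delta$. Intersect these sets over rational $b$. $\square$

**Proof of Proposition 4.1.** Choose increasing compact sets $L_j\subset\Theta_0$ whose interiors cover $\Theta_0$. By upper semicontinuity, there are continuous functions $g_j>\operatorname{tr}\Sigma$ on $\Theta_0$ that decrease pointwise to $\operatorname{tr}\Sigma$.

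Fix $j$. For each $\theta'\in L_j$, choose $\varphi$ with $J_\varphi(\theta')=\mathbb I_p$ and $\operatorname{tr}\operatorname{Cov}_{\theta'}\varphi<g_j(\theta')$. For $\theta$ near $\theta'$, the vector $J_\varphi(\theta)^{-1}\varphi$ has the same two properties at $\theta$. Both are preserved by convex combinations. A finite partition of unity therefore yields $\Phi\in\mathcal D^N$ and a continuous matrix function $A$ on $L_j$ such that $A(\theta)J_\Phi(\theta)=\mathbb I_p$, and such that $C_j(\theta)=\operatorname{Cov}_\theta(A(\theta)\Phi)$ satisfies
$$\Sigma_\theta\preceq C_j(\theta),\qquad\operatorname{tr}C_j(\theta)<g_j(\theta).\tag{B.2}$$

After adding coordinates to $\Phi$ and zero columns to $A$, we have $|m_\Phi(\theta)-m_\Phi(\theta')|\ge c|\theta-\theta'|$ on $L_j$ for some $c>0$. Near the diagonal this follows from injectivity of $J_\Phi$. Away from it, it follows from (I) and compactness.

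Let $\bar\Phi$ be the sample mean of $\Phi$, and let $\tilde\theta$ be a measurable minimizer of $|\bar\Phi-m_\Phi|$ on $L_j$. Then $\tilde\theta$ is uniformly $\sqrt n$-consistent on $L_j$. Hence
$$T_{n,j}:=\tilde\theta+A(\tilde\theta)\big(\bar\Phi-m_\Phi(\tilde\theta)\big)=\theta+A(\theta)\big(\bar\Phi-m_\Phi(\theta)\big)+o_{P_\theta^n}(n^{-1/2})$$
uniformly on $L_j$. Since $\Phi$ is bounded, the central limit theorem holds uniformly as well.

Choose $n_j\uparrow\infty$ such that the following hold on $L_j$ for $n\ge n_j$:

- the law of $\sqrt n(T_{n,j}-\theta)$ is within Prokhorov distance $1/j$ of $N(0,C_j(\theta))$;
- $\|C_j(\theta)-C_j(\theta')\|\le1/j$ whenever $|\theta-\theta'|\le j/\sqrt n$.

Put $j(n)=j$ and $T_n=T_{n,j}$ for $n_j\le n<n_{j+1}$. By (B.2), $C_j(\theta)\to\Sigma_\theta$, which proves the first assertion.

For any $\theta_n\to\theta$, monotonicity of the $g_j$ gives $\limsup\operatorname{tr}C_{j(n)}(\theta_n)\le\operatorname{tr}\Sigma_\theta$. If $\Sigma$ is continuous at $\theta$, then also $C_{j(n)}(\theta_n)\succeq\Sigma_{\theta_n}\to\Sigma_\theta$. This proves the second assertion. $\square$

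### B.2. Proof of the Main Theorem

All statements are invariant under linear changes of the parameter. We may therefore assume $\Sigma_{\theta_0}=\operatorname{diag}(\mathbb I_q,0)$ and identify $V$ with $\mathbb R^q$. Write $P_0=P_{\theta_0}$, and let $\psi$ consist of the first $q$ coordinates of $\psi_{\theta_0}$. The other coordinates vanish.

**(i) $\Rightarrow$ (ii).**

**Construction of the paths.** The fields $\theta\mapsto\Sigma_\theta b$ may be discontinuous arbitrarily close to $\theta_0$. We use limits of Euler polygons, as in the existence theory for differential inclusions (Aubin and Cellina, 1984).

Choose $\rho,L>0$ such that the closed ball $B$ of radius $2\rho$ about $\theta_0$ lies in $\Theta_0$, and $\|\Sigma_\theta\|\le L$ on $B$. For $|\theta-\theta_0|\le\rho$ and $b\in V$ with $L|b|\le\rho$, put
$$\omega=\omega(b,\theta)=\sup\{\|\Sigma_{\theta'}-\Sigma_{\theta_0}\|:|\theta'-\theta|\le L|b|\}.$$
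By (i), $\omega\to0$ as $(b,\theta)\to(0,\theta_0)$.

Let $\sigma_m:[0,1]\to B$ be the Euler polygon of mesh $1/m$ for the field $\theta'\mapsto\Sigma_{\theta'}b$, started at $\theta$. These polygons are uniformly Lipschitz, so a subsequence converges uniformly to a path $\sigma$. Put $S(b,\theta)=\sigma(1)$.

At a vertex $\theta'$, the velocity $v=\Sigma_{\theta'}b$ satisfies
$$|v-b|\le\omega|b|,\qquad\mathcal I_{\theta'}(v)=b^{\top}\Sigma_{\theta'}b\le c^2:=(1+\omega)|b|^2 .$$
By (2.2), $2v^{\top}\nabla m_\varphi(\theta')\le m_{\varphi^2}(\theta')+c^2$ for every $\varphi\in\mathcal D$. The functions $\nabla m_\varphi$ and $m_{\varphi^2}$ are uniformly continuous on $B$. Integrating along $\sigma_m$ and passing to the limit shows that $Q_t=P_{\sigma(t)}$ satisfies (A.1). With Lemma A.1 we obtain
$$|S(b,\theta)-\theta-b|\le\omega|b|,\qquad4\,d^2(S(b,\theta),\theta)\le(1+\omega)|b|^2.\tag{B.3}$$
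Define $s_n(h,\theta)=S(h/\sqrt n,\theta)$ where this makes sense, and $s_n(h,\theta)=\theta$ otherwise. Then (S1) holds.

**Approximate scores.** We claim that, for $\varphi\in\mathcal D^q$, $\zeta_n\to\theta_0$ and $|h_n|\le R$,
$$\limsup_n\sqrt n\,\Big\|\sqrt{dP_{s_n(h_n,\zeta_n)}}-\Big(1+\frac{h_n^{\top}\varphi}{2\sqrt n}\Big)\sqrt{dP_{\zeta_n}}\Big\|\le\frac R2\big(P_0|\varphi-\psi|^2\big)^{1/2}.\tag{B.4}$$
Passing to a subsequence, assume $h_n\to h$, and put $g=h^{\top}\varphi$. Let $\xi_n$ and $\xi_n'$ be the square-root densities of $P_{\zeta_n}$ and $P_{s_n(h_n,\zeta_n)}$, and let $u_n=\sqrt n(\xi_n'-\xi_n)$.

By (B.3), $\limsup\|u_n\|^2\le|h|^2/4$. Since $g$ is bounded, (S1), (W) and (2.3) give
$$2\langle u_n,g\xi_n\rangle=\sqrt n\big(m_g(s_n(h_n,\zeta_n))-m_g(\zeta_n)\big)+O(n^{-1/2})\ \to\ h^{\top}\nabla m_g(\theta_0)=P_0(g\,h^{\top}\psi).$$
Moreover $\|g\xi_n\|^2\to P_0g^2$. Therefore
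$$\limsup\|u_n-\tfrac12g\xi_n\|^2\le\tfrac14\big(|h|^2-2P_0(g\,h^{\top}\psi)+P_0g^2\big)=\tfrac14P_0(g-h^{\top}\psi)^2,$$
which proves (B.4). This argument does not require $d(\zeta_n,\theta_0)\to0$.

**Proof of (S2).** For $q=0$ there is nothing to prove. Otherwise let $\varepsilon>0$. By centering and standardizing a close approximation of $\psi$, we find $\varphi\in\mathcal D^q$ with
$$P_0\varphi=0,\qquad P_0\varphi\varphi^{\top}=\mathbb I_q,\qquad P_0|\varphi-\psi|^2\le\varepsilon^2 .$$
Put $F_n=P_{\theta_n}$, $\varphi_n=\varphi-F_n\varphi$ and $\mathcal Z_n=\{P_\zeta:\zeta\in Z_n\}$. Conditions (A.2) follow from (W) and the definition of $Z_n$.

Apply Lemma A.2 with $k=0$, generating the Gaussian input by randomization. This carries $(P_\zeta)_{[h]}^n$ into $N(h,\mathbb I_q)\otimes P_\zeta^n$. Applying it with $h=0$ and discarding the Gaussian output gives a kernel in the opposite direction. Both errors tend to zero uniformly on the index set.

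The square root of $d(P_\zeta)_{[h]}/dP_\zeta$ is $1+h^{\top}\varphi/(2\sqrt n)+o(n^{-1/2})$, uniformly in all variables. Since (B.4) holds along arbitrary sequences, (2.1) gives
$$\limsup_n\ \sup_{|h|\le R,\ \zeta\in Z_n}\big\|P^n_{s_n(h,\zeta)}-(P_\zeta)_{[h]}^n\big\|_1\le R\varepsilon .$$
The upper limit of the distance in (4.2) is thus at most $R\varepsilon$. As $\varepsilon$ was arbitrary, (S2) follows.

**Proof of (S3).** Let $\sqrt n\,d(\theta_n',\theta_n)\le R'$, and put $a_n=\sqrt n(\theta_n'-\theta_n)$. For $\varphi\in\mathcal D^p$ with $J_\varphi(\theta_0)=\mathbb I_p$,
$$\sqrt n\,(P_{\theta_n'}-P_{\theta_n})\varphi=(\mathbb I_p+o(1))\,a_n.$$
By the Cauchy–Schwarz inequality, the $i$-th coordinate on the left is at most $2R'(P_0\varphi_i^2)^{1/2}+o(1)$ in absolute value. Hence $a_n$ is bounded. For $i>q$, $P_0\varphi_i^2$ can be made arbitrarily small. Thus $a_n=h_n+o(1)$ with bounded $h_n\in V$.

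Put $\zeta_n=s_n(-h_n,\theta_n')$. By (B.3), $\zeta_n=\theta_n+o(n^{-1/2})$ and $d(\zeta_n,\theta_n)=O(n^{-1/2})$.

Now take $\varphi\in\mathcal D^q$, and apply (B.4) to $(-h_n,\theta_n')$ and to $(h_n,\zeta_n)$. The two multipliers have product $1+O(1/n)$ uniformly. So
$$\limsup_n\sqrt n\,d\big(\theta_n',s_n(h_n,\zeta_n)\big)\le\sup_n|h_n|\,\big(P_0|\varphi-\psi|^2\big)^{1/2}.$$
Letting $\varphi\to\psi$ proves (S3).

**(ii) $\Rightarrow$ (iii).** Restrict (4.2) to $\zeta=\theta_n$, so that the second factor is free of the parameter. By (S1) and uniform continuity of $\ell$, the lower limit in (4.3) with radius $R+1$ is at least the minimax risk for estimating $h\in V$, $|h|\le R$, from one observation of $N(h,\Sigma_{\theta_0})$.

Under the prior $N(0,t\Sigma_{\theta_0})$, Anderson's lemma (van der Vaart, 1998, Lemma 8.5) gives the Bayes risk $\int\ell\,dN(0,\frac t{1+t}\Sigma_{\theta_0})$. Since $\ell$ is bounded, letting $R\to\infty$ and then $t\to\infty$ proves (4.3).

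**(iii) $\Rightarrow$ (i).** Suppose that (i) fails. By Proposition 2.2(c), there are $\theta^{(j)}\to\theta_0$ in $\Theta_0$ with $\Sigma_{\theta^{(j)}}\to\Sigma'$, where $\Sigma'\preceq\Sigma_{\theta_0}$ and $\Sigma'\ne\Sigma_{\theta_0}$. Take $\ell(x)=1-e^{-|x|^2/2}$. Then
$$r(\Sigma):=\int\ell\,dN(0,\Sigma)=1-\det(\mathbb I_p+\Sigma)^{-1/2},$$
so $r(\Sigma')<r(\Sigma_{\theta_0})$.

By Proposition 4.1, there are $n_j\uparrow\infty$ such that, for $n\ge n_j$, the risk of $T_n$ is at most $r(\Sigma_{\theta^{(j)}})+1/j$ on the ball $|\theta-\theta^{(j)}|\le j/\sqrt n$. Put $\theta_n=\theta^{(j)}$ for $n_j\le n<n_{j+1}$. For $S_n=T_n$, the left side of (4.3) is then at most $r(\Sigma')$. Hence (iii) fails.

The last two assertions of the theorem follow from Propositions 4.1 and 2.2(c). $\square$

### B.3. Proofs of Sections 5 and 6

**Proof of Corollary 5.1.** (a) Let $\mathfrak g$ and $\mathfrak k$ be the Lie algebras of $G$ and $K$. Suppose that $\frac d{dt}\big|_{t=0}(\exp(tE)F)\varphi=0$ for all $\varphi\in\mathcal D$. Applying this to $\varphi\circ\exp(sE)$ shows that $\exp(sE)F=F$ for all $s$, so $E\in\mathfrak k$. Thus the base point lies in $\Theta_0$.

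Since $\mathcal D$ is $G$-invariant, the same holds at every point. By (2.3), $\Sigma$ is a $G$-invariant field of quadratic forms on the cotangent spaces of $G/K$. Such a field is continuous.

(b) Invariance of $\mathcal D$ gives $\mathcal I_\theta(a)=\mathcal I_e(\Omega_\theta a)$. Here $\Omega_\theta=g(\theta)^{-1}\partial g(\theta)$, and $\mathcal I_e$ is the information at the identity, regarded as a function on $\mathfrak g$. By (a), it is a quadratic form with kernel $\mathfrak k$ on a subspace $\mathfrak v$, and it is infinite off $\mathfrak v$.

On each component of $\Theta$, the maps $\Omega_\theta\bmod\mathfrak k$ and $\Omega_\theta\bmod\mathfrak v$ attain their largest ranks outside the zero set of a nonzero analytic function. The first of these ranks is $p$, by Proposition 2.2(a). Off that zero set, $V_\theta=\Omega_\theta^{-1}\mathfrak v$ has locally a continuous basis matrix $B_\theta$. In this basis the information has a continuous, positive definite matrix $M_\theta$. Hence $\Sigma_\theta=B_\theta M_\theta^{-1}B_\theta^{\top}$ is continuous. $\square$

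**Proof of Corollary 5.2.** The assumptions imply $\theta_0\in\Theta_0$. Inverting (B.1) gives $b^{\top}\Sigma_\theta b=\sup_a\{2a^{\top}b-\mathcal I_\theta(a)\}$. Restricting the supremum to the $\alpha$-directions shows that $\Sigma_\theta\succeq\operatorname{diag}(M_\theta^{-1},0)$ near $\theta_0$, with equality at $\theta_0$. Together with Proposition 2.2(c), this proves continuity at $\theta_0$. $\square$

**Proof of Proposition 6.1.** Assume $\Sigma_{\theta_0}=\mathbb I_p$. Near $\theta_0$ we have $\mathcal I_\theta(a)\le4|a|^2$. Lemma A.1, applied to line segments, gives $d(\theta,\theta')\le|\theta-\theta'|$ there. Hence $\sqrt n\,d(\zeta,\theta_n)\le\eta_n$ on $Z_n$ for large $n$, and the second factor is asymptotically trivial.

By the same bound and (S1), we may replace $s_n(h_n,\theta_0)$ by $\theta_0+h_n/\sqrt n$ in (B.4). Letting $\varphi\to\psi$ gives, for bounded $h_n$,
$$\Big\|\sqrt{dP_{\theta_0+h_n/\sqrt n}}-\Big(1+\frac{h_n^{\top}\psi}{2\sqrt n}\Big)\sqrt{dP_0}\Big\|=o(n^{-1/2}).$$
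Every sequence of nonzero increments tending to zero has a subsequence of the form $h_n/\sqrt n$ with $|h_n|\to1$. So this is $L_2$-differentiability.

In a group model $\Sigma$ is continuous and invariant, so finite information at one parameter gives $L_2$-differentiability at all parameters. Conversely, an $L_2$-derivative $\Lambda$ satisfies $\nabla m_\varphi=P_\theta(\Lambda\varphi)$, which makes (2.2) finite. $\square$

### B.4. Proof of Theorem 7.1

Write $N(g)=d(gF,F)$. By invariance of the Hellinger distance, $N(g^{-1})=N(g)$ and $N(gg')\le N(g)+N(g')$.

**(i) $\Rightarrow$ (ii).** Letting $m\to\infty$ in $N(\exp tE_i)\le m\,N(\exp(tE_i/m))$ shows that $w_i\ge1$.

Let $c_{ij}^k\ne0$. By antisymmetry we may assume $w_i\le w_j$. We may also assume $k\ne j$, since otherwise the strict inequality is trivial. Fix $s\ge1$, let $\lambda\downarrow0$, and put
$$x=\exp(s\lambda^{w_i}E_i),\qquad y=\exp(\lambda^{w_j}E_j).$$
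Then $xyx^{-1}=\exp\big(\lambda^{w_j}e^{s\lambda^{w_i}\operatorname{ad}E_i}E_j\big)$, and the $k$-th coordinate of the exponent is $(s\,c_{ij}^k+o(1))\lambda^{w_i+w_j}$. So, for small $\lambda$,
$$N(xyx^{-1})\ge c\,s^{1/w_k}\lambda^{(w_i+w_j)/w_k},\tag{B.5}$$
with $c>0$ independent of $s$. On the other hand, $N(xyx^{-1})\le2N(x)+N(y)=O(\lambda)$. Hence $w_k\le w_i+w_j$.

Now let $w_i=1$. The group acts by isometries $\pi(g)$ on the Hilbert space spanned by the square roots of the measures $gF$. This action is strongly continuous, because $N(g)\to0$ as $g$ tends to the identity.

Put $\xi=\sqrt{dF}$. The curve $t\mapsto\pi(\exp tE_i)\xi$ is Lipschitz, so it is differentiable almost everywhere. By invariance it is differentiable at $0$, with derivative $v$, say. Thus $\pi(x^{-1})\xi=\xi-s\lambda v+o(\lambda)$, and
$$N(xyx^{-1})=\big\|(\pi(y)-1)\pi(x^{-1})\xi\big\|\le N(y)+s\lambda\|\pi(y)v-v\|+o(\lambda)\le C\lambda$$
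for small $\lambda$, with $C$ independent of $s$. If $w_k=w_i+w_j$, this contradicts (B.5) for large $s$.

**(ii) $\Rightarrow$ (i).** Put $v_i=w_i$ if $w_i>1$, and $v_i=1-\eta$ if $w_i=1$. Because of the strict inequalities, we can choose $\eta\in(0,1)$ such that $v_k\le v_i+v_j$ whenever $c_{ij}^k\ne0$.

**One scale.** Let $D_\lambda=\operatorname{diag}(\lambda^{v_i})$. For $0<\lambda\le1$, the brackets $D_\lambda^{-1}[D_\lambda\,\cdot\,,D_\lambda\,\cdot\,]$ have the uniformly bounded structure constants $\lambda^{v_i+v_j-v_k}c_{ij}^k$. Their Baker–Campbell–Hausdorff products $x*_\lambda y$ therefore converge on a common neighborhood of zero, with uniformly bounded derivatives of each order, and
$$\exp(D_\lambda x)\exp(D_\lambda y)=\exp\big(D_\lambda(x*_\lambda y)\big).$$
Hence there are $\rho$ and $C$, independent of $\lambda$, with the following properties for $|x|,|y|\le\rho$:

- $|x*_\lambda y-x|\le C|y|$;
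- the map $y\mapsto x*_\lambda y$ is a diffeomorphism onto its image, within $C|x|$ of the identity in $C^2$-norm;
- $\exp$ is injective on a ball about zero containing all these products.

Put $\kappa=2^{-\max_iv_i}$. Let $Y$ have Lebesgue density $u^2$, where $u$ is smooth and compactly supported in $\{|y|<\kappa\rho/(C+1)\}$. Let $F_\lambda$ be the law of $\exp(D_\lambda Y)$ on $G$.

The transformation formula for densities gives $d(\exp(D_\lambda x)F_\lambda,F_\lambda)=O(|x|)$ for $|x|\le\rho$, uniformly in $\lambda$. If $\kappa\rho\le|x|\le\rho$, the two measures have disjoint supports. Since $d^2\le2$ always, we obtain
$$d^2(\exp(D_\lambda x)F_\lambda,F_\lambda)\ \begin{cases}\le C'\min(1,|x|^2)&\text{for all }x,\\[2pt]=2&\text{if }\kappa\rho\le|x|\le\rho.\end{cases}\tag{B.6}$$

**Summing the scales.** Let $G$ act on $G\times\mathbb N$ by left translation in the first coordinate, and put
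$$F=\sum_{j\ge1}3\cdot4^{-j}\,F_{2^{-j}}\otimes\delta_j.$$
Squared Hellinger distances add over the components. So (B.6) gives, for small $z$,
$$N(\exp z)^2\lesssim\sum_i\sum_{j\ge1}4^{-j}\min\big(1,4^{jv_i}z_i^2\big)\lesssim\sum_i|z_i|^{2/w_i}.$$
Indeed, the inner sum is $O(z_i^2)$ if $v_i<1$, and $O(|z_i|^{2/v_i})$ if $v_i>1$.

For the lower bound, let $z\ne0$ be small, and let $j\ge1$ be the largest integer with $|D_{2^j}z|\le\rho$. Then $|D_{2^j}z|\ge\kappa\rho$, so by (B.6)
$$N(\exp z)\ge2^{-j}\gtrsim\max_i|z_i|^{1/v_i}.$$
This accounts for the coordinates with $w_i>1$. It also shows that $N\circ\exp$ is bounded away from zero on a fixed small annulus $r/2\le|z|\le r$. For smaller $z$, choose an integer $m$ with $mz$ in this annulus. Then
$$N(\exp z)\ge N(\exp mz)/m\gtrsim|z|,$$
which accounts for the coordinates with $w_i=1$. Thus (7.1) holds. $\square$
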